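# Sharp exponents for random meshes drawn from the induced measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Narayan showed that about $N$ independent samples from the induced (Christoffel) measure control the uniform norm on an $N$-dimensional space containing the constants, up to a factor $N^{(q^*+1)/2+\epsilon}$. Here $q^*$ is the growth exponent of the Bernstein–Markov factor. We determine how far this can be improved. For total degree polynomials on a compact set with $q^*<\infty$, we prove that $N^a$ induced samples, $a>1$, give the factor $O(N^b)$ whenever $b\ge0$ and $a+2b>q^*+1$. For every dimension and every value of $q^*$, we construct an absolutely continuous measure on the ball for which this line is exact. The induced measure then needs a factor $N^{1-o(1)}$ more samples than the original measure to produce an admissible mesh. For the Chebyshev weight multiplied by different powers of $|x|$ on the two sides of the origin, we compute the exact exponent $b$ for every $a>1$. Up to scaling of the axes, the resulting curve is an arc of a cycloid. We also show that Xu and Narayan's gradient exponent $p^*$ is sharp for spaces of complex exponentials.

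**Keywords:** Admissible meshes, Christoffel function, Induced measure, Lower bounds, Random sampling

## 1. Introduction

### 1.1 Background

Let $V$ be a finite-dimensional space of continuous functions on a compact set $D\subset\mathbb R^d$. The quality of a finite set $\mathcal A\subset D$ as a substitute for $D$ is measured by the comparability constant
$$\Lambda(\mathcal A,V)=\sup_{0\ne v\in V}\frac{\max_{x\in D}|v(x)|}{\max_{x\in\mathcal A}|v(x)|}.$$
This number bounds from below the uniform norm of every projection onto $V$ that uses only values on $\mathcal A$, including every weighted least squares projection.

Let $V_0\subset V_1\subset\cdots$ have strictly increasing dimensions $N_n$. Sets $\mathcal A_n$ form a *weakly admissible mesh* (WAM) with exponents $(a,b)$ if $|\mathcal A_n|=O(N_n^a)$ and $\Lambda(\mathcal A_n,V_n)=O(N_n^b)$ as $n\to\infty$. They form an *admissible mesh* (AM) if $b=0$. These notions were introduced by Calvi and Levenberg [3] for the spaces $P_n$ of polynomials of total degree at most $n$. We use their asymptotic form from [14].

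Xu and Narayan [14] studied meshes made of i.i.d. samples. Their bounds involve two exponents attached to the spaces and a probability measure $\mu$. The exponent $q^*$ measures the growth of the Bernstein–Markov factor, and $p^*$ measures the growth of gradients. Up to an arbitrary $\epsilon>0$, they obtain:

- $(a,b)=(q^*,q^*/2)$ by sampling from $\mu$;
- $(a,b)=(1,(q^*+1)/2)$ by sampling from the induced measure, which is the optimal sampling measure for least squares [4];
- $(a,b)=(p^*,0)$ by sampling from a gradient-weighted measure.

For general spaces, $2N$ well-chosen points give the constant $O(\sqrt N)$ [11], and lacunary trigonometric polynomials show that no mesh of polynomial size has a smaller exponent [9]. This obstruction does not apply to $P_n$, which has AM's of size $O(N_n)$ on every convex body [5].

The known examples suggest that induced sampling should also be nearly optimal for $P_n$. For doubling weights on an interval, the Christoffel function estimates of [12] imply that $O(N_n\log N_n)$ induced samples form an AM; see [8] for Chebyshev sampling. For hyperbolic crosses, where the induced measure is uniform, $N_n^{1+\epsilon}$ samples form an AM [6]. Lower bounds for random polynomial sampling, such as those in [15], concern a fixed sampling density. We know of no earlier result showing that induced sampling loses a power of $N_n$ on $P_n$.

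### 1.2 Contributions of this paper

We show that such a loss occurs, and we find its exact size. Write $\mu_n$ for the measure induced by $P_n$, defined in (2.1), and $t_+=\max\{t,0\}$.

**Theorem 1.1 (Main results).** *Let $a>1$, let $\mathcal A_n$ consist of $N_n^{a+o(1)}$ i.i.d. samples from $\mu_n$, and put $\Lambda_n=\Lambda(\mathcal A_n,P_n)$. The following hold with probability 1.*

- *Suppose that $\mu$ has infinite compact support and $q^*<\infty$. If $b\ge0$ and $a+2b>q^*+1$, then $\Lambda_n\le2N_n^b$ for all large $n$; see Theorem 3.2.*
- *For every $d\ge1$ and $q\ge1$, there is an absolutely continuous measure on the unit ball of $\mathbb R^d$, independent of $a$, with $q^*=q$ and*
$$\lim_{n\to\infty}\frac{\log\Lambda_n}{\log N_n}=\frac{(q+1-a)_+}{2};$$
*see Theorem 5.1.*
- *Let $-1<\alpha<\beta$ and $\gamma=\beta-\alpha$. Let $\mu$ have density proportional to $|x|^\alpha$ on $[-1,0)$ and $x^\beta$ on $(0,1]$ with respect to the Chebyshev measure. If $a\le1+\gamma$, then $\log\Lambda_n/\log N_n\to b$, where*
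$$a=1+\frac\gamma\pi(\phi-\sin\phi),\qquad b=\frac{\gamma}{4\pi}(1+\cos\phi),\qquad 0<\phi\le\pi.\tag{1.1}$$
*If $a>1+\gamma$, the sets $\mathcal A_n$ form an AM; see Theorem 6.1.*

At the sample size $25N_n\log N_n$ used in [14], the exponent $(q^*+1)/2$ can be lowered to $q^*/2$ and no further, even for univariate polynomials.

The theorem also shows that passing from $\mu$ to the induced measure can be harmful. For $P_n$, sampling from $\mu$ gives an AM as soon as $a>q^*$ (Remark 3.3), whereas induced sampling can require $a\ge q^*+1$. Replacing $\mu_n$ by $\mu_{kn}$ for a fixed $k$ does not lower this threshold. A loss also occurs for the uniform measure on a planar semialgebraic set (Example 6.4).

The loss has a simple source. Where a region of large $\mu$-mass borders a region of small mass, the Christoffel function needs a distance of order $(\log n)/n$ to adjust. The induced measure nearly vanishes over this distance. A polynomial of degree $n$ can grow by a power of $n$ in a hole of that size.

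We complement these results with one on $p^*$. For complex exponentials, the best exponent $b$ that can be guaranteed from $p^*$ and $a>1$, using any meshes, is $\min\{1/2,(p^*-a)_+/d\}$ (Theorem 7.1). All our sharpness statements concern exponents; we do not determine the factors $N_n^{o(1)}$.

Section 2 fixes notation, and Section 3 proves the upper bound. Section 4 studies polynomials near a logarithmic hole. Sections 5 and 6 treat the extremal measures and the two-sided power weights. Section 7 concerns complex exponentials.

| Symbol | Meaning |
|---|---|
| $\mu$, $D$ | probability measure and its support |
| $K_n$, $\mu_n$ | diagonal of the reproducing kernel of $P_n$, and the induced measure |
| $K_\mu(V)$, $q^*$ | Bernstein–Markov factor and its growth exponent |
| $\Lambda(\mathcal A,V)$, $M_n$ | comparability constant and number of samples |
| $\ell_n$, $\delta_n$ | the lengths $(\log n)/n$ and $1/(n\log^3n)$ |
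| $T_m$ | Chebyshev polynomial of degree $m$ |

**Table 1.** Recurring symbols.

## 2. Notation

Let $\mu$ be a probability measure whose support $D\subset\mathbb R^d$ is compact and infinite. We write $\|\cdot\|_{2,\mu}$ for the $L^2_\mu$ norm, and $\|\cdot\|_\infty$ and $\|\cdot\|_{\infty,\mathcal A}$ for the maximum norms on $D$ and $\mathcal A$. For an $N$-dimensional space $V$ of continuous functions, set
$$K_V(x)=\max_{0\ne v\in V}\frac{|v(x)|^2}{\|v\|_{2,\mu}^2},\qquad K_\mu(V)=\|K_V\|_\infty,\qquad d\mu_V=\frac{K_V}{N}\,d\mu.\tag{2.1}$$
The probability measure $\mu_V$ is the *induced measure*. For $V=P_n$ we write $K_n$ and $\mu_n$. As in [14],
$$q^*=\limsup_{n\to\infty}\frac{\log K_\mu(V_n)}{\log N_n}\ge1.$$

We regard $P_n$ as a space of functions on $D$. Its dimension is a Hilbert function, so for large $n$ it is a polynomial in $n$ of degree between $1$ and $d$. In particular, $N_{ln}=N_n^{1+o(1)}$ whenever $l=n^{o(1)}$.

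The letters $c,C$ denote positive constants independent of $n$. Every almost sure statement follows from the first Borel–Cantelli lemma, so the joint law of the meshes for different $n$ is irrelevant. We use the matrix Chernoff inequality in the following form.

**Lemma 2.1 ([13]).** *Let $Q_1,\dots,Q_M$ be i.i.d. positive semidefinite Hermitian forms on an $N$-dimensional Hilbert space. Suppose $\mathbb E Q_i(v)=\|v\|^2$ and $Q_i(v)\le\Gamma\|v\|^2$ for all $v$. Then, except with probability $2Ne^{-M/(10\Gamma)}$,*
$$\tfrac12\|v\|^2\le\frac1M\sum_{i=1}^MQ_i(v)\le\tfrac32\|v\|^2\qquad\text{for all }v.$$

## 3. Upper bounds for the induced measure

### 3.1 General hierarchical spaces

We first remove a factor $\sqrt{N_n}$ from the bound in [14]. This is the usual passage from $L^2$ discretization to the uniform norm (compare [9, 11]), together with the fact that the sampling weights have bounded mean.

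**Proposition 3.1.** *Suppose $1\in V_0$. Let $\mathcal A_n=\{X_i\}$ consist of $M_n\ge25N_n\log N_n$ i.i.d. samples from $\mu_{V_n}$, and put $\lambda=N_n/K_{V_n}$. With probability 1, for all large $n$,*
$$\frac1{M_n}\sum_i\lambda(X_i)\le\frac32,\qquad\|v\|_{2,\mu}\le\sqrt3\,\|v\|_{\infty,\mathcal A_n}\quad(v\in V_n).\tag{3.1}$$
*Consequently $\Lambda(\mathcal A_n,V_n)\le\sqrt{3K_\mu(V_n)}$.*

*Proof.* Apply Lemma 2.1 with $Q_i(v)=\lambda(X_i)|v(X_i)|^2$ and $\Gamma=N_n$. The failure probabilities are at most $2N_n^{-3/2}$, which is summable. The upper estimate for $v=1$ gives the first inequality. The lower estimate then gives the second. ∎

### 3.2 Polynomial spaces

For polynomials, further samples improve the constant. We use the device of taking high powers, which appears in the mesh constructions of [1, 2].

**Theorem 3.2.** *Let $V_n=P_n$ and $q^*<\infty$. Fix an integer $k\ge1$ and numbers $a>1$, $b\ge0$ with*
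$$a+2kb>q^*+1.$$
*Let $\mathcal A_n$ consist of $M_n=N_n^{a+o(1)}$ i.i.d. samples from $\mu_{kn}$. With probability 1, $\Lambda(\mathcal A_n,P_n)\le2N_n^b$ for all large $n$.*

*Proof.* Put $m=kn$, $l=\lceil\log^2n\rceil$, $\tau=N_n^{kb}$ and $\lambda=N_m/K_m$. Let $E=\{x\in D:K_m(x)\ge\tau^2\}$. On $P_{lm}$ consider the forms
$$Q_i(f)=\mathbf 1_E(X_i)\lambda(X_i)|f(X_i)|^2+\int_{D\setminus E}|f|^2\,d\mu.$$
Their mean is $\|f\|_{2,\mu}^2$, and Lemma 2.1 applies with
$$\Gamma=1+\tau^{-2}N_mK_\mu(P_{lm})\le1+N_n^{q^*+1-2kb+o(1)}.$$
Since $M_n/\Gamma$ exceeds a positive power of $N_n$, the failure probabilities are summable. We may therefore assume both the conclusion of Lemma 2.1 and (3.1) for $P_m$.

Let $p\in P_m$ satisfy $\|p\|_{\infty,\mathcal A_n}\le1$. On $D\setminus E$ we have $|p|^2\le\tau^2\|p\|_{2,\mu}^2\le3\tau^2$. Taking $f=p^l$ gives
$$\tfrac12\|p^l\|_{2,\mu}^2\le\tfrac32+(3\tau^2)^l,\qquad\text{so}\qquad\|p\|_\infty^{2l}\le5K_\mu(P_{lm})(3\tau^2)^l.$$
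Because $(5K_\mu(P_{lm}))^{1/(2l)}\to1$, we get $\Lambda(\mathcal A_n,P_m)\le2\tau$ for large $n$. Applying this to $k$th powers of elements of $P_n$ finishes the proof. ∎

**Remark 3.3 (Sampling from $\mu$).** Suppose instead that the samples are drawn from $\mu$, with $a>q^*$. Lemma 2.1 applied to $Q_i(f)=|f(X_i)|^2$ on $P_{ln}$ gives $\Lambda(\mathcal A_n,P_n)\le(2K_\mu(P_{ln}))^{1/(2l)}\to1$ with probability 1.

## 4. Logarithmic holes

In this section $D$ is the closed unit ball of $\mathbb R^d$. Recall that $\ell_n=(\log n)/n$ and $\delta_n=1/(n\log^3n)$. We use the Bernstein–Walsh inequality: a univariate polynomial of degree at most $n$ satisfies
$$|p(z)|\le\big|z+\sqrt{z^2-1}\big|^n\max_{[-1,1]}|p|,\qquad z\in\mathbb C,\tag{4.1}$$
where the branch is chosen so that the modulus is at least $1$.

### 4.1 Local estimates

**Lemma 4.1.** *Fix $A>0$ and let $n$ be large in terms of $A$ and $d$. Let $F$ be entire on $\mathbb C^d$ and let $y\in\mathbb R^d$. Suppose $|F(y+z\omega)|\le e^{2n|z|}$ for all $z\in\mathbb C$ and all unit vectors $\omega\in\mathbb R^d$. Then the closed ball $B\subset\mathbb R^d$ with center $y$ and radius $1/n$ contains a closed ball $B'$ of radius $\delta_n$ such that*
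$$\max_B|F|\le2\min_{B'}|F|+n^{-A}.$$

*Proof.* By Cauchy's estimate on $|z|=l/(2n)$, the homogeneous Taylor term of degree $l$ at $y$ is at most $(2e/l)^l$ on $B$. Hence the Taylor polynomial $F_L$ of degree $L=\lceil2(A+1)\log n\rceil$ satisfies $|F-F_L|\le2^{-L}\le n^{-A-1}$ on $B$.

By Markov's inequality on a ball [10], $F_L$ has Lipschitz constant at most $nL^2\max_B|F_L|$ on $B$. Choose $B'\subset B$ containing a maximum point of $|F_L|$. Since $\delta_nnL^2\to0$, we have $|F_L|\ge\frac12\max_B|F_L|$ on $B'$. ∎

Let $0\ne p\in P_n$. By (4.1) on segments of length $1$ centered at $y$, the lemma applies to $p/\|p\|_\infty$ when $|y|\le1/2$. It gives
$$\max_B|p|\le2\mu(B')^{-1/2}\|p\|_{2,\mu}+n^{-A}\|p\|_\infty.\tag{4.2}$$
For $d=1$, the lemma also applies to the trigonometric polynomial $p(\sin\theta)/\|p\|_\infty$ at every real center.

### 4.2 Growth inside a hole

For $\kappa>0$ and $s\ge0$, define
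$$U_\kappa(s)=\int_0^{\min\{s,\kappa\}}\sqrt{\frac\kappa t-1}\,dt.$$
Thus $U_\kappa(s)=\pi\kappa/2$ for $s\ge\kappa$.

**Lemma 4.2.** *Fix $A,\epsilon>0$ and a bounded open interval $I$. There is $R>0$ such that the following holds for all large $n$. Let $p$ be a univariate polynomial of degree at most $n$ with $|p|\le n^A$ on $[-1,1]$, and put $u(z)=\log|p(\ell_nz)|/\log n$.*

1. *If $u\le0$ on $[-R,R]\setminus I$, then $u\le|I|/2+\epsilon$ on $I$.*
2. *If $I=(0,\kappa)$, $u\le0$ on $[-R,0]$, and $u\le\pi\kappa/2$ on $[\kappa,R]$, then $u\le U_\kappa+\epsilon$ on $I$.*

*Proof.* Write $I=(s_0,s_1)$ and $\Omega=\mathbb C\setminus(\mathbb R\setminus I)$. Using principal branches on $\Omega$, define in the two cases
$$U(z)=\operatorname{Re}\big((z-s_0)(s_1-z)\big)^{1/2}\qquad\text{and}\qquad U(z)=\operatorname{Re}\int_0^z\Big(\frac\kappa\zeta-1\Big)^{1/2}d\zeta.$$
Each function is harmonic in $\Omega$, symmetric under conjugation, and continuous on $\mathbb C$.

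The first vanishes on $\mathbb R\setminus I$ and is at most $|I|/2$ on $I$. The second equals $0$ on $(-\infty,0]$ and $U_\kappa$ on $[0,\infty)$, because its integrand is purely imaginary on $\mathbb R\setminus\bar I$.

In the upper half-plane, the two analytic functions equal $-iz+O(1)$ and $-iz+\frac{i\kappa}2\log z+O(1)$ at infinity. So in both cases $U(z)\ge|\operatorname{Im}z|-C$.

For fixed $R$, (4.1) gives $u(z)\le A+|\operatorname{Im}z|+o(1)$ on $|z|=R$. Now let
$$g(z)=\operatorname{Re}\big((z-s_0)(s_1-z)\big)^{1/4}.$$
This function is harmonic in $\Omega$, continuous and nonnegative on $\mathbb C$, and at least $\sqrt R/2$ on $|z|=R$ when $R$ is large. Therefore the subharmonic function
$$u-U-\frac{2(A+C+1)}{\sqrt R}\,g$$
is nonpositive on the boundary of $\Omega\cap\{|z|<R\}$. By the maximum principle it is nonpositive on $I$. Since $g\le\sqrt{|I|}$ on $I$, a large $R$ gives the result. ∎

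### 4.3 Holes force large constants

**Lemma 4.3.** *Let $H_n$ be open balls with centers $y_n\to0$ and radii $r_n$, where $r_n/\ell_n\to s>0$. Let $\mathcal A_n$ consist of $M_n$ i.i.d. samples from a probability measure $\rho_n$ on $D$. Suppose $M_n\rho_n(H_n)\le n^{-\delta}$ for some $\delta>0$ and all large $n$. Then, with probability 1,*
$$\Lambda(\mathcal A_n,P_n)\ge n^{s-o(1)}.$$

*Proof.* Put $J=\lceil2/\delta\rceil$. The probability that $H_n$ contains at least $J$ samples is at most $(M_n\rho_n(H_n))^J\le n^{-2}$. We may thus assume that it contains fewer.

The map $\xi=(x-y_n)/(1+|y_n|)$ sends $D$ into the unit ball and $H_n$ onto $\{|\xi|<r\}$, where $r/\ell_n\to s$. Choose an odd integer $m\sim n/\log^2n$, put $l=\lfloor(n-Jm)/2\rfloor$, and define
$$\Phi(\xi)=T_l\Big(\frac{1+r^2-2|\xi|^2}{1-r^2}\Big).$$
Then $|\Phi|\le1$ for $r\le|\xi|\le1$. The maximum of $|\Phi|$ on the unit ball is
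$$\Phi(0)\ge\frac12\Big(\frac{1+r}{1-r}\Big)^l\ge\frac12e^{2lr}=n^{s-o(1)}.$$
By Bernstein's inequality on diameters, $\Phi\ge\Phi(0)/2$ for $|\xi|\le1/(4n)$.

Let $t_i$ be the first $\xi$-coordinates of the samples in $H_n$. The polynomial
$$p=\Phi(\xi)\prod_i\frac{T_m(\xi_1)-T_m(t_i)}2$$
has degree at most $n$ and satisfies $\|p\|_{\infty,\mathcal A_n}\le1$.

Choose $t\in[0,1/(4n)]$ at distance at least $1/(8Jn)$ from every $t_i$. Since $m$ is odd and $mr\to0$, we have $|T_m'|\ge m/2$ on $[-r,r]$. Each factor in the product therefore has modulus at least $c/\log^2n$ at $\xi=te_1$. Hence $\|p\|_\infty\ge n^{s-o(1)}$. ∎

## 5. Extremal measures

**Theorem 5.1.** *For every $d\ge1$ and $q\ge1$ there is an absolutely continuous probability measure $\mu$, with support the unit ball of $\mathbb R^d$ and with $q^*=q$, that has the following property. Let $k\ge1$ be an integer, let $a>1$, and let $\mathcal A_n$ consist of $M_n=N_n^{a+o(1)}$ i.i.d. samples from $\mu_{kn}$. Then, with probability 1,*
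$$\lim_{n\to\infty}\frac{\log\Lambda(\mathcal A_n,P_n)}{\log N_n}=\frac{(q+1-a)_+}{2k}.\tag{5.1}$$
*For $k=1$ and $M_n=\lceil25N_n\log N_n\rceil$, the limit is $q/2$.*

The measure consists of light balls of all small sizes, each surrounded by a heavy shell.

Let $\sigma$ be the probability measure on $D$ with density proportional to $(1-|x|^2)^{-1/2}$. It is the projection of the uniform measure on the sphere $S^d$. Polynomials of degree at most $n$ on $S^d$ form a rotation-invariant space of dimension $N_n+N_{n-1}$, so its reproducing kernel is constant on the diagonal. Therefore
$$\|p\|_\infty^2\le2N_n\int|p|^2\,d\sigma,\qquad p\in P_n.\tag{5.2}$$

Put $x_j=e_1/j$ and $r_j=e^{-\sqrt j}$, and define
$$H_j=\{|x-x_j|<r_j\},\qquad S_j=\{r_j\le|x-x_j|\le jr_j\}.$$
Fix $j_0$ so large that the balls $H_j\cup S_j$, $j\ge j_0$, are disjoint and lie in $\{|x|\le1/2\}$. Let $w=r_j^{d(q-1)}$ on $H_j$ for $j\ge j_0$, and $w=1$ elsewhere. With $Z$ a normalizing constant, set
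$$\mu=\frac1Z\Big(w\sigma+\sum_{j\ge j_0}j^{-2}\,\mathsf{Unif}(S_j)\Big).$$
For $q=1$, this measure is bounded below by a multiple of $\sigma$.

*Proof of Theorem 5.1.* We first show that $q^*\le q$. Put $t=1/(n\log^2n)$, and let $E$ be the union of those $H_j$ with $r_j<t$. Then
$$\sigma(E)\le C\sum_{r_j<t}r_j^d\le Ct^d\log(1/t)=o(1/N_n).$$
The contribution of $E$ to the right side of (5.2) can thus be absorbed into the left side. Off $E$ we have $w\ge t^{d(q-1)}$. It follows that
$$K_\mu(P_n)\le4ZN_nt^{-d(q-1)}=N_n^{q+o(1)}.\tag{5.3}$$
Theorem 3.2 and Proposition 3.1 now give the claimed upper bounds.

For the lower bounds, let $1\le a<q+1$, and fix $b$ with $0<b<(q+1-a)/(2k)$. Put $m=kn$. Since $r_{j+1}/r_j\to1$, we can choose $j=j(n)$ with $r_j/\ell_n\to db$. Then $j\sim\log^2n$ and $r_j/\ell_m\to kdb$.

Let $p\in P_m$ have $\|p\|_{2,\mu}=1$. By (5.3), $\|p\|_\infty\le m^A$ for a fixed $A$. The shell $S_j$ is a union of closed balls of radius $1/m$. Every ball $B'\subset S_j$ of radius $\delta_m$ has
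$$\mu(B')\ge cj^{-2}\Big(\frac{\delta_m}{jr_j}\Big)^d=m^{-o(1)}.$$
So (4.2) gives $|p|\le m^{o(1)}$ on $S_j$, uniformly in $p$.

Fix $\epsilon>0$ and a unit vector $\omega$. Apply Lemma 4.2(1), in degree $m$, to
$$t\mapsto m^{-\epsilon}p\big(x_j+(1-|x_j|)t\omega\big),\qquad I=(-kdb-\epsilon,\,kdb+\epsilon).$$
Its hypothesis holds for large $n$ because $x_j\to0$ and $jr_j/\ell_m\to\infty$. We obtain $|p|\le m^{kdb+3\epsilon}$ on $H_j$. Since $N_n\asymp m^d$, this means
$$\sup_{H_j}K_m\le N_n^{2kb+o(1)}.$$

Also $\mu(H_j)\le Cr_j^{dq}=N_n^{-q+o(1)}$. Consequently
$$M_n\,\mu_m(H_j)\le N_n^{a+2kb-q-1+o(1)},$$
and the exponent is negative. Lemma 4.3 gives $\Lambda(\mathcal A_n,P_n)\ge n^{db-o(1)}=N_n^{b-o(1)}$ with probability 1. Letting $b$ increase to $(q+1-a)/(2k)$ proves the lower bounds.

Finally, $q^*<q$ is impossible, since Theorem 3.2 would then contradict (5.1). ∎

## 6. Two-sided power weights

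A single singular point of the weight is enough to create a hole. Fix $-1<\alpha<\beta$, and on $D=[-1,1]$ let
$$d\mu(x)=\frac{w(x)\,dx}{Z\sqrt{1-x^2}},\qquad w(x)=\begin{cases}|x|^\alpha,&x<0,\\x^\beta,&x>0.\end{cases}$$
With $x=\sin\theta$, this is $Z^{-1}w(\sin\theta)\,d\theta$ on $[-\pi/2,\pi/2]$. In Sections 6.1 and 6.2 we write $\gamma=\beta-\alpha$, $\kappa=\gamma/\pi$ and $U=U_\kappa$.

**Theorem 6.1.** *This measure has $q^*=1+\beta_+$. Let $a>1$, and let $\mathcal A_n$ consist of $M_n=N_n^{a+o(1)}$ i.i.d. samples from $\mu_n$. With probability 1:*

- *if $a\le1+\beta-\alpha$, then $\log\Lambda(\mathcal A_n,P_n)/\log N_n$ converges to the number $b$ in (1.1);*
- *if $a>1+\beta-\alpha$, then $\Lambda(\mathcal A_n,P_n)\to1$.*

For instance, $\alpha=-1/2$ and $\beta=0$ give $q^*=1$. Sampling from $\mu$ then yields an AM for every $a>1$. For induced sampling the threshold is $a=3/2$, and $b\to1/(4\pi)$ as $a\downarrow1$.

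### 6.1 The Christoffel function near the singularity

To bound $K_n$ from below we use the regular Coulomb wave function. Confluent hypergeometric functions of this kind are known to describe orthogonal polynomials near a jump of fixed size [7]. In our case the jump seen at scale $1/n$ is a power of $n$. We obtain the necessary bounds by the classical Sonin method of monotone energies.

**Lemma 6.2.** *Let $\eta\ge1$. There is an entire function $Y$ of exponential type at most $1$, real on $\mathbb R$, such that*
$$|Y(z)|\le1\quad(z\le0),\qquad|Y(z)|\le\sqrt{\eta+1}\,e^{\pi\eta/2+\sqrt{\eta+1}}\quad(z\ge0),$$
$$Y(z)\ge e^{U_\eta(z)-2\sqrt\eta}\qquad(1\le z\le\eta).$$

*Proof.* Put $h(z)=\eta/z-1$. Let $Y$ be the power series solution of $Y''=hY$ with $Y(0)=0$ and $Y'(0)=1$. Its coefficients satisfy $l(l+1)a_{l+1}=\eta a_l-a_{l-1}$, so $Y$ is entire. Along any ray, the logarithmic derivative of $|Y|+|Y'|$ is at most $1+\eta/|z|$. Hence $Y$ has type at most $1$.

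On the real line, the function $E=Y'^2-hY^2$ has $E(0)=1$ and $E'=\eta Y^2/z^2\ge0$. For $z<0$ we have $-h\ge1$, so $Y^2\le E\le1$.

On $(0,\eta]$ the function $Y$ is positive, increasing and convex, with $Y(1)\ge1$. There $E\ge1$ gives $Y'\ge\sqrt h\,Y$. Integrating from $1$ and using $U_\eta(1)\le2\sqrt\eta$ proves the lower bound.

On $(0,\eta+1]$ put $\omega=\max\{h,1/(\eta+1)\}^{1/2}$. This function is nonincreasing, and $|h|\le\omega^2$. Thus $E_1=Y'^2+\omega^2Y^2$ satisfies $E_1(0+)=1$ and
$$E_1'\le4\omega^2|YY'|\le2\omega E_1.$$
Since $\int_0^{\eta+1}\omega\le\pi\eta/2+\sqrt{\eta+1}$ and $Y^2\le(\eta+1)E_1$, the upper bound holds on this interval.

For $z\ge\eta+1$, the function $|h|=-h$ increases, so $Y^2+Y'^2/|h|$ is nonincreasing. Its value at $\eta+1$ is $(\eta+1)E_1(\eta+1)$. This extends the upper bound to all $z\ge0$. ∎

**Lemma 6.3.** *We have $K_\mu(P_n)\le Cn^{1+\beta_+}$. For every $\epsilon\in(0,1)$ and all large $n$,*
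$$K_n(x)\le n^{1+\alpha+2U(x/\ell_n)+\epsilon},\qquad0\le x\le\kappa\ell_n,\tag{6.1}$$
$$K_n(\sin\theta)\ge cn(|\theta|+1/n)^{-\alpha},\qquad|\theta|\le\pi/2,\tag{6.2}$$
$$K_n(\sin\theta)\ge cn\theta^{-\beta},\qquad n^{\epsilon-1}\le\theta\le\pi/2,\tag{6.3}$$
$$K_n(\sin\theta)\ge n^{1+\alpha+2U(\theta/\ell_n)-(2+\beta)\epsilon},\qquad0\le\theta\le n^{\epsilon-1}.\tag{6.4}$$

*Proof.* By Bernstein's inequality, every $p\in P_n$ satisfies $|p(\sin\theta)|\ge\|p\|_\infty/2$ on some $\theta$-interval of length $1/(2n)$. Such an interval has mass at least $cn^{-1-\beta_+}$. This proves the first claim.

Let $\|p\|_{2,\mu}=1$ and fix $R$. An interval of radius $\delta_n$ has mass $n^{-1-\alpha+o(1)}$ if it lies in $[-R\ell_n,0]$, and mass $n^{-1-\beta+o(1)}$ if it lies in $[0,R\ell_n]$. By (4.2),
$$|p|\le n^{(1+\alpha)/2+o(1)}\text{ on }[-R\ell_n,0],\qquad|p|\le n^{(1+\beta)/2+o(1)}\text{ on }[0,R\ell_n].$$
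The two exponents differ by $\gamma/2=\pi\kappa/2$. Lemma 4.2(2), applied to $n^{-(1+\alpha)/2-\epsilon/4}p$ with error $\epsilon/4$, gives (6.1).

For the lower bounds we construct test polynomials. Let $G$ be entire of exponential type at most $n$ and rapidly decreasing on $\mathbb R$. By the Paley–Wiener theorem and Poisson summation,
$$\sum_{\nu\in\mathbb Z}\big(G(\theta+2\pi\nu)+G(\pi-\theta+2\pi\nu)\big)=p_G(\sin\theta)\tag{6.5}$$
for some $p_G\in P_n$. Fix a nonnegative Schwartz function $\psi$ with $\psi(0)=1$ and Fourier transform supported in $[-1,1]$. We will use the elementary estimate
$$\int_{\mathbb R}\frac{|\theta|^\zeta\,d\theta}{(1+t|\theta-\theta_0|)^L}\le\frac Ct\Big(|\theta_0|+\frac1t\Big)^\zeta\qquad(t>0,\ \zeta>-1,\ L>2+|\zeta|).\tag{6.6}$$

First take $G(\theta)=\psi(n(\theta-\theta_0))$ with $|\theta_0|\le\pi/2$. Then $p_G(\sin\theta_0)\ge1$. For every $L$,
$$|p_G(\sin\theta)|\le C_L(1+n|\theta-\theta_0|)^{-L},\qquad|\theta|\le\pi/2.$$
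Since $w(\sin\theta)\le C|\theta|^\alpha$, (6.6) gives (6.2). If $\theta_0\ge n^{\epsilon-1}$, the region $\theta<0$ contributes $O(n^{-\epsilon L})$ to $\|p_G\|_{2,\mu}^2$. Using (6.6) with $\zeta=\beta$ on the rest, and taking $L$ large, gives (6.3).

It remains to prove (6.4) at a point $\theta_0$. For $\theta_0\le2/n$ it follows from (6.2). Otherwise let $Y$ be given by Lemma 6.2 with $\eta=\kappa\log n$. Put $n'=n^{1-\epsilon}$ and $z_0=\min\{(n-n')\theta_0,\eta\}\ge1$, and take
$$G(\theta)=Y\big(z_0+(n-n')(\theta-\theta_0)\big)\,\psi\big(n'(\theta-\theta_0)\big).$$
This function has type at most $n$. On $[-\pi/2,\pi/2]$, the terms of (6.5) other than $G(\theta)$ sum to $O(n^{-L})$ for every $L$. Since $U_\eta(z)=U(z/\log n)\log n$, we have, uniformly in $\theta_0$,
$$p_G(\sin\theta_0)\ge n^{U(\theta_0/\ell_n)-o(1)}.$$

For $\theta\le0$ the argument of $Y$ is nonpositive, so that factor has modulus at most $1$. Elsewhere its modulus is at most $n^{\gamma/2+o(1)}$. As $n'\theta_0\le1$, (6.6) gives
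$$\|p_G\|_{2,\mu}^2\le C(n')^{-1-\alpha}+n^{\gamma+o(1)}(n')^{-1-\beta}\le n^{-1-\alpha+(1+\beta)\epsilon+o(1)}.$$
The last two estimates imply (6.4). ∎

### 6.2 Proof of Theorem 6.1

The value of $q^*$ follows from the first claim of Lemma 6.3, from (6.4) at $\theta=\kappa\ell_n$, and from $q^*\ge1$.

For $1<a\le1+\gamma$, define $s\in[0,\kappa)$ by
$$a-1=\gamma-2U(s).\tag{6.7}$$
Substituting $s=\kappa(1+\cos\phi)/2$ gives
$$\gamma-2U(s)=2\int_s^\kappa\sqrt{\frac\kappa t-1}\,dt=\kappa(\phi-\sin\phi).$$
So (1.1) amounts to $b=s/2$.

*Lower bound.* We may assume $s>0$. For $0<s'<s$, (6.1) gives
$$M_n\,\mu_n\big((0,s'\ell_n)\big)\le n^{a-1}\cdot n^{1+\alpha+2U(s')}\cdot n^{-1-\beta+o(1)}=n^{2U(s')-2U(s)+o(1)}.$$
The exponent is negative, so Lemma 4.3 yields $\Lambda(\mathcal A_n,P_n)\ge n^{s'/2-o(1)}$. Now let $s'\uparrow s$.

*Upper bound.* Choose $s'\in(s,\kappa)$ if $a\le1+\gamma$, and $s'=0$ otherwise. In both cases $a-1>\gamma-2U(s')$. Put
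$$E_n=[-\pi/2,\pi/2]\setminus(0,s'\ell_n).$$
Consider the cells $[i\delta_n,(i+1)\delta_n]$, $i\in\mathbb Z$, that lie in $E_n$. On at least half of each cell, $|\theta|\ge\delta_n/2$. At such points, the density of $\mu_n$ with respect to $\theta$ is at least:

- $n^{-o(1)}$ if $\theta<0$, by (6.2);
- $c$ if $\theta\ge n^{\epsilon-1}$, by (6.3);
- $n^{2U(s')-\gamma-C\epsilon}$ otherwise, by (6.4), with $C$ depending only on $\beta$.

Since $\epsilon$ is arbitrary, every cell has $\mu_n$-mass at least $n^{-1-\gamma+2U(s')-o(1)}$. Its expected number of samples therefore exceeds a fixed positive power of $n$. By a union bound and Borel–Cantelli, with probability 1 every cell contains a sample for all large $n$.

If $s'=0$, Bernstein's inequality now gives $\Lambda(\mathcal A_n,P_n)\le(1-2n\delta_n)^{-1}\to1$.

Otherwise let $0\ne p\in P_n$ and fix $A>\kappa+1$. Every interval of radius $\delta_n$ in $E_n$ contains a cell. Lemma 4.1, applied to $p(\sin\theta)/\|p\|_\infty$, gives
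$$|p(x)|\le\tau:=2\|p\|_{\infty,\mathcal A_n}+n^{-A}\|p\|_\infty,\qquad x\in[-1,1]\setminus(0,s'\ell_n).$$
Since $\|p/\tau\|_\infty\le n^A$, Lemma 4.2(1) gives $\|p\|_\infty\le n^{s'/2+o(1)}\tau$. Absorbing the second term of $\tau$, we obtain $\Lambda(\mathcal A_n,P_n)\le n^{s'/2+o(1)}$. Letting $s'\downarrow s$ completes the proof. ∎

### 6.3 A uniform measure

The same hole can be produced by the geometry of the domain.

**Example 6.4 (A cusp attached to a rectangle).** Let $\beta\ge4$ be an integer, and let $\mu$ be normalized area on
$$D=\big([-1,0]\times[-1,1]\big)\cup\{(x,y):0\le x\le1,\ |y|\le x^\beta\}.$$
Let $1<a<(\beta-1)/2$, and let $\mathcal A_n$ consist of $M_n=N_n^{a+o(1)}$ i.i.d. samples from $\mu_n$. Then, with probability 1,
$$\liminf_{n\to\infty}\frac{\log\Lambda(\mathcal A_n,P_n)}{\log N_n}\ge\frac{\pi(\beta-1-2a)^2}{128\beta}>0.$$
In particular, no single exponent $a$ makes induced samples an AM for the uniform measure on every planar semialgebraic set.

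To prove this, let $p\in P_n$ have $\|p\|_{2,\mu}=1$. By Markov's inequality, a polynomial of degree $O(n)$ on a rectangle exceeds half its maximum modulus on a square of side $c/n^2$. This gives $|p|\le Cn^2$ on the rectangular part of $D$. Applying it to $p(x,vx^\beta)$ on $[0,1]\times[-1,1]$, with the measure $x^\beta\,dx\,dv$, gives $|p|\le Cn^{\beta+2}$ on the cusp.

Put $\kappa=2\beta/\pi$, fix $0<s<\kappa$, and let $H_n=D\cap\{0<x<s\ell_n\}$. For $(x_0,y_0)\in H_n$, the points $(x,y_0)$ with $x\in[-1,0]\cup[x_0,1]$ lie in $D$.

Let $r=s\ell_n$. The Bernstein–Walsh inequality for $[-1,-r]\cup[r,1]$ loses a factor at most $((1+r)/(1-r))^{n/2}$ in the gap. So $p(\cdot,y_0)$ is bounded on $[-1,1]$ by a fixed power of $n$. Lemma 4.2(2) and the bound $U_\kappa(s)\le2\sqrt{\kappa s}$ give
$$K_n\le n^{4+4\sqrt{\kappa s}+o(1)}\quad\text{on }H_n.$$

Since $\mu(H_n)=n^{-\beta-1+o(1)}$ and $N_n\asymp n^2$,
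$$M_n\,\mu_n(H_n)\le n^{2a+1-\beta+4\sqrt{\kappa s}+o(1)}.$$
The exponent is negative when $s<\pi(\beta-1-2a)^2/(32\beta)$, and every such $s$ is less than $\kappa$. Lemma 4.3, applied to the first coordinates of the samples, gives $\Lambda(\mathcal A_n,P_n)\ge n^{s/2-o(1)}=N_n^{s/4-o(1)}$. This proves the claim.

## 7. Complex exponentials and the exponent $p^*$

Let $\mu$ be Lebesgue measure on $[0,1]^d$. Let $V_n$ be spanned by $e^{2\pi i\langle f,x\rangle}$, $f\in F_n$, for increasing finite sets $F_n\subset\mathbb Z^d$. In this case $q^*=1$, and the three sampling measures of [14] all equal $\mu$. The gradient function of [14] is constant, and its covering exponent becomes
$$p^*=d\limsup_{n\to\infty}\frac{\log R_n}{\log N_n},\qquad R_n=2\pi\Big(\sum_{f\in F_n}|f|^2\Big)^{1/2}.$$
Because the frequencies are distinct, $R_n^2\ge cN_n^{1+2/d}$ for large $n$. Hence $p^*\ge1+d/2$.

**Theorem 7.1.** *Put $b(a,p)=\min\{1/2,(p-a)_+/d\}$.*

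1. *If $p^*<\infty$ and $a>1$, then $N_n^{a+o(1)}$ uniform samples satisfy $\Lambda(\mathcal A_n,V_n)\le N_n^{b(a,p^*)+o(1)}$ with probability 1.*
2. *For every $p_0\ge1+d/2$ there are sets $F_n$ with $p^*=p_0$ such that every WAM, random or not, with exponents $(a,b)$ has $b\ge b(a,p_0)$.*

Thus the exponent $p^*$ for AM's in [14] cannot be lowered in general. The second part uses the standard construction with random frequencies.

*Proof.* (1) By Lemma 2.1, eventually $\|v\|_{2,\mu}\le\sqrt2\|v\|_{\infty,\mathcal A_n}$ on $V_n$. By a union bound over a grid, for each $\epsilon>0$ every point is eventually within $N_n^{-a/d+\epsilon}$ of a sample. The inequalities $\|v\|_\infty\le\sqrt{N_n}\|v\|_{2,\mu}$ and $|\nabla v|\le R_n\|v\|_{2,\mu}$ then give
$$\Lambda(\mathcal A_n,V_n)\le\min\big\{\sqrt{2N_n},\ 1+\sqrt2R_nN_n^{-a/d+\epsilon}\big\}.$$

(2) For integers $1\le l\le m$, put $L=\lceil2^{mp_0/d-l/2}\rceil$. Draw $2^l$ independent frequencies, each a sum of $m$ independent uniform elements of $\{0,\dots,L-1\}^d$. Let $v$ be the average of the corresponding exponentials, so that $v(0)=1$.

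Write $\|x\|$ for the $\ell^\infty$ distance from $x$ to $\mathbb Z^d$. For $\|x\|\ge1/L$ we have
$$|\mathbb Ev(x)|\le(2L\|x\|)^{-m}\le2^{-m}.$$
Hoeffding's inequality on a grid of spacing $c/(mL2^l)$ gives a realization with $\|v-\mathbb Ev\|_\infty\le C\sqrt{m2^{-l}}$. Call its frequency set $F_{m,l}$.

If $|\mathcal A|<(L/2)^d$, a volume count gives a point $y$ with $\|x-y\|\ge1/L$ for all $x\in\mathcal A$. Testing on $v(\cdot-y)$ shows that
$$\Lambda(\mathcal A,V)\ge c\sqrt{2^l/m}\tag{7.1}$$
for every space $V$ of exponentials whose frequencies include $F_{m,l}$.

Let $F_n$ be the union of $\{0,\dots,\lfloor2^{n/d}\rfloor\}^d$ and all $F_{m,l}$ with $l\le m\le n$, omitting any repeated terms of this sequence. Then $N_n\asymp2^n$. Since $2p_0/d\ge1+2/d$, we also have $R_n^2\le Cn^42^{2np_0/d}$. Thus $p^*\le p_0$.

Consider a WAM with exponents $(a,b)$ and $a<p_0$, and fix $0<b'<b(a,p_0)$. Take $m=n$ and $l=\lfloor2b'n\rfloor$. Then $L^d\ge2^{n(p_0-db')}$ and $p_0-db'>a$, so (7.1) applies for large $n$. It gives $b\ge b'$, and hence $b\ge b(a,p_0)$. Comparing this with part (1) shows that $p^*=p_0$. ∎
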